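# Staying Safe While Learning: Near-Optimal PAC Bounds for Constrained MDPs without a Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns on a physical system is subject to its safety constraints from the first episode. Existing PAC bounds for constrained Markov decision processes (CMDPs) count unsafe and suboptimal episodes together. Algorithms that avoid unsafe episodes need a strictly feasible policy, and they slow down as its slack shrinks. We give an online algorithm that controls both counts at once. All but $\tilde O(|S||A|H^2/\epsilon^2+|S|^2|A|H/\epsilon)$ of its episodes are $\epsilon$-optimal and $\epsilon$-feasible. The number of episodes that violate a constraint by more than $\epsilon$ obeys the same bound with $\epsilon+\zeta$ in place of $\epsilon$, where $\zeta\ge0$ is the unknown Slater margin. This number is zero if any feasible policy is supplied, even one without slack. The number of constraints enters logarithmically, and we prove lower bounds that match the leading terms up to logarithms.

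## 1 Introduction

Power networks, communication links and other controlled systems operate under budgets on quantities such as load, delay and radiated power. A CMDP describes such a system through one reward to be maximized and several expected costs to be kept below thresholds [2]. When the dynamics are unknown, an operator needs to know how long learning takes and for how much of that time the budgets are exceeded.

HasanzadeZonuzy, Bura, Kalathil and Shakkottai [1] answer both questions with one number. For $N$ constraints and horizon $H$, their Theorem 2 states that all but
$$\tilde O\Big(\frac{|S|^2|A|H^2}{\epsilon^2}\log\frac{N+1}{\delta}\Big)$$
episodes use a policy that is $\epsilon$-optimal and violates no constraint by more than $\epsilon$. Any of the exceptional episodes may be arbitrarily unsafe. We show that, under the same assumptions, the unsafe period can be much shorter than the learning period, at no cost in the learning rate.

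**Main Contributions:**

(i) We give a polynomial-time algorithm whose episodes are all $\epsilon$-feasible after $\mathcal K(\epsilon+\zeta)$ episodes and also $\epsilon$-optimal after $\mathcal K(\epsilon)$ episodes, where
$$\mathcal K(x)=\tilde O\big(|S||A|H^2/x^2+|S|^2|A|H/x\big).$$
The margin $\zeta$ is unknown and may be zero. If it is positive, the unsafe period stays bounded as $\epsilon\to0$. Up to logarithms, $\mathcal K(\epsilon)$ is smaller than the bound of [1] by a factor $\min\{|S|,H/\epsilon\}$.

(ii) Given any feasible policy, the algorithm learns at the same rate and is $\epsilon$-feasible in every episode. The policy needs no slack, and its costs need not be known.

(iii) We prove that the leading terms of both counts are optimal up to logarithms. We also determine the price of a tolerance smaller than $\epsilon$ during learning.

**Related Work:**

Optimistic linear programs for CMDPs were analyzed in [1, 3, 4], with quadratic worst-case dependence on $|S|$. For a discounted CMDP with one constraint and a generative model, [5] obtains the unconstrained rate. The extension in [6] is linear in the number of constraints. Online, [7] returns an $\epsilon$-optimal, $\epsilon$-feasible policy after $\tilde O(|S||A|H^3/\epsilon^2)$ episodes, which is the optimal rate for time-dependent kernels. These results do not keep the individual learning episodes safe.

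A second line of work keeps every episode feasible by using a policy with known slack $\zeta_b>0$ [8, 9, 10, 11]. The regret bound of [10] corresponds to $\tilde O(|S|^2|A|H^5/(\zeta_b^2\epsilon^2))$ episodes. If the given policy has no slack, relaxing the thresholds by $\epsilon$ turns this into an $\epsilon^{-4}$ bound, whereas ours is $\epsilon^{-2}$. Mixing an exploratory policy with a safe one is standard in this literature. Searching first for a strictly feasible policy appears in [12].

Several of our tools are borrowed. Lemma 1 adapts the argument of Wang [13], who chains optimal values over covers of a reward hull for discounted MDPs with a generative model. Our planner uses soft truncation in the spirit of [14]. Exponential weights over objectives follows [15], and running an online algorithm on queues of recorded transitions follows [16]. To our knowledge, the new step is to generate those records with the algorithm's own averaged policies, and to prove that the supply keeps up with the demand.

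## 2 Notation and Problem Formulation

**Notation and Setup:** A CMDP has state set $S$, action set $A$, a time-independent kernel $P$, initial state $s_0$ and horizon $H\ge2$. It has a reward $r(s,a)$, costs $c(i,s,a)$ and thresholds $\bar C_i$ for $i=1,\dots,N$. An episode reveals $s_0,a_0,\dots,a_{H-1},s_H$. For a policy $\pi$, let
$$V^\pi=\mathbb E^\pi\sum_{h<H}r(s_h,a_h),\qquad C_i^\pi=\mathbb E^\pi\sum_{h<H}c(i,s_h,a_h),\qquad \operatorname{viol}(\pi)=\max_i\,(C_i^\pi-\bar C_i).$$

**Assumption 1.** $S$ and $A$ are finite, $r$ and $c$ take values in $[0,1]$, and $\bar C_i\in[0,H]$.

A constraint with a larger threshold is never violated and can be dropped.

**Assumption 2.** Some policy is feasible, that is, has $\operatorname{viol}(\pi)\le0$.

Let $V^*$ be the largest value of a feasible policy, and let $\zeta=-\min_\pi\operatorname{viol}(\pi)\ge0$ be the Slater margin.

As in [5], we use *mixtures*, which draw one policy at the start of an episode and follow it. Expectations include this draw. A mixture has the same values as some randomized Markov policy [2], the class used in [1], but we execute the mixture itself.

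Define the gains $g_0=r$ and $g_i=1-c(i,\cdot,\cdot)$. Let $G_i(\tau)$ be the total of $g_i$ along a trajectory $\tau$, and let $G_i^\pi$ be its expectation. For a probability vector $\lambda$ on $\{0,\dots,N\}$, the subscript $\lambda$ denotes the $\lambda$-weighted average. We write $V_h^\lambda$ for the optimal value function of the reward $g_\lambda$ under $P$. A target $b\in\mathbb R^{N+1}$ is *attainable* if some policy has $G_i^\pi\ge b_i$ for all $i$.

**Constrained-RL Problem:** Only $P$ is unknown. Before episode $k$, the learner chooses a policy $\pi_k$ from its past observations.

**Definition 1.** A policy is *$v$-safe* if $\operatorname{viol}(\pi)\le v$. It is *$\epsilon$-good* if it is $\epsilon$-safe and $V^\pi\ge V^*-\epsilon$.

For failure probability $\delta$ and a sufficiently large absolute constant $c$, put
$$\iota(x)=\log(4|S||A|)\log(N+2)+\log\frac{4|S||A|H^2}{x\delta},$$
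$$\mathcal K(x)=c\,|S||A|\Big(\frac{H^2\iota(x)}{x^2}+\frac{|S|H}{x}\Big)\log^4\frac{4|S||A|H^2\iota(x)}{x}.$$

## 3 Sample Complexity Result of Safe Online Learning

A primal-dual learner is sample efficient, but its policies satisfy the constraints only on average over many episodes. Our algorithm, Rehearsal-CRL, therefore runs such a learner on recorded transitions, and we call these simulated episodes *rehearsals*. The real system executes only averages of rehearsed policies, padded with a baseline policy $\pi_b$. The real episodes supply the records for later rehearsals.

The main subroutine takes a target $b\ge0$, a baseline $\pi_b$ and a tolerance $\eta\le H$. With absolute constants $c_1,c_2$ fixed in the appendix, its parameters are
$$J=\lceil\log_2(128H/\eta)\rceil,\quad \rho=H2^{-J},\quad L=\lceil c_1\iota(\eta)\rceil,\quad T=4^JL,\quad \Lambda=10^4(J^22^JL+|S|),$$
$$\ell=\lceil\log_2(|S||A|H2^JL)\rceil,\qquad B=c_2|S||A|\,\ell\,\big\lceil\ell^2+|S|/(2^JL)\big\rceil .$$

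Each pair $(s,a)$ has a buffer of next states observed in real episodes. Rehearsals read each entry once, in order. Let $n(s,a)$ be the number of entries *read* so far, and let $\widehat P(\cdot|s,a)$ be their empirical distribution. Put $\alpha(s,a)=\min\{1,\Lambda/n(s,a)\}$, with $\alpha=1$ when $n=0$. The planner $\mathrm{Plan}(\lambda)$ returns the greedy policy, with ties broken in a fixed order, of the recursion $\bar V_H=0$,
$$\bar V_h(s)=\max_a\Big\{2H\alpha(s,a)+(1-\alpha(s,a))\big(g_\lambda(s,a)+\widehat P\bar V_{h+1}(s,a)\big)\Big\}.\tag{1}$$

An episode may visit one pair many times, so we track the demand for samples on a dyadic scale. A *marker* is a triple $z=(s,a,m)$ with $m\in\{1,2,4,\dots\}$ and $m\le H$. An episode *hits* $z$ when it makes its $m$-th visit to $(s,a)$.

**Algorithm 1: Rehearse$(b,\pi_b,\eta)$**

1. If some $b_i>H$, return NO. Otherwise start with empty buffers and $q(z)=0$ for every marker.
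2. If $B$ blocks have been completed, return NO. Otherwise begin a block by setting $\bar q=q$ and $Y_0=\dots=Y_N=0$. A marker is *open* in this block if $\bar q(z)\ge L$.
3. Set $\lambda_i\propto\exp(-2^{-J}Y_i/H)$ and rehearse one episode of $\mathrm{Plan}(\lambda)$. Whenever it hits a marker $z$, increase $q(z)$ by one. If $z$ is not open, abort the episode before reading the next state. If a needed buffer has no unread entry, return NO.
4. Add $\tilde G_i-b_i$ to each $Y_i$, where $\tilde G_i$ is the episode's total gain, or $0$ if it was aborted.
5. Apply the first rule that holds.
   - *Deficit:* if $\min_iY_i\le-7\rho T$, go to step 6.
   - *Success:* if the block has $T$ rehearsals, return the uniform mixture of their policies.
   - *Doubling:* if $q(z)\ge\max\{L,2\bar q(z)\}$ for some $z$, go to step 6.
   - Otherwise go to step 3.
6. Form the mixture with weight $1/T$ on the policy of each rehearsal in this block and the remaining weight on $\pi_b$. Play it for $40T$ real episodes, append their transitions to the buffers, and go to step 2.

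Write $b(y,\sigma)$ for the target with $b_0=y$ and $b_i=H-\bar C_i+\sigma$ for $i\ge1$. It asks for value $y$ and slack $\sigma$.

**Algorithm 2: Rehearsal-CRL$(\epsilon,\delta)$**

1. If a feasible policy is supplied, call it $\pi_b$ and go to step 3. Otherwise let $\pi_b$ be arbitrary.
2. For $\eta=H/2,H/4,\dots$:
   - Call Rehearse$(b(0,\eta),\pi_b,\eta)$. If it returns a policy, make that policy $\pi_b$ and go to step 3.
   - Call Rehearse$(b(0,0),\pi_b,\eta)$. If it returns a policy, make that policy $\pi_b$.
   - If $\eta\le\epsilon/2$, go to step 3.
3. Set $y_-=0$, $y_+=H$ and $\pi_{\rm out}=\pi_b$.
4. While $y_+-y_->\epsilon/2$, call Rehearse$(b(y,0),\pi_b,\epsilon/2)$ with $y=(y_-+y_+)/2$. If it returns a policy, make that policy $\pi_{\rm out}$ and set $y_-=y$. Otherwise set $y_+=y$.
5. Play $\pi_{\rm out}$ from then on.

### 3.1 PAC Analysis of Rehearsal-CRL

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le H$ and $0<\delta<1$. With probability at least $1-\delta$, the policies played by Rehearsal-CRL satisfy all of the following.*

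*(a) $\pi_k$ is $\epsilon$-good for every $k>\mathcal K(\epsilon)$.*

*(b) For every $v\in[\epsilon,H]$, $\pi_k$ is $v$-safe for every $k>\mathcal K(v+\zeta)$.*

*(c) If a feasible policy is supplied, $\pi_k$ is $\epsilon$-safe for every $k\ge1$.*

The analysis in [1] certifies a policy through a confidence set for the whole kernel, which costs an extra factor $|S|$. Here safety is certified by the rehearsed costs alone, and the model is needed only to show that the subroutine succeeds. The second term of $\mathcal K$ has the same order as the lower-order term implied by the unconstrained regret bound of [17].

Each rehearsal needs one backward induction, so the running time is polynomial. With a generative model, the algorithm uses $H\mathcal K(\epsilon)$ adaptive queries, which also improves the sample count in Theorem 1 of [1] by the factor in contribution (i). Stricter safety requirements are handled by the following corollaries.

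**Corollary 1.** *Suppose we are given $\zeta_b\ge0$ and a policy $\pi_b$ with $\operatorname{viol}(\pi_b)\le-\zeta_b$. Let $0\le v\le\epsilon$ and $v+\zeta_b>0$. With probability at least $1-\delta$, an $\epsilon$-good policy can be found within*
$$\Big\lceil\frac{\epsilon+\zeta_b}{v+\zeta_b}\Big\rceil\,\mathcal K(\epsilon)$$
*episodes, all of which are $v$-safe.*

In particular, if $\zeta_b\ge\epsilon$, exploring with no violation at all costs a factor of at most two.

**Corollary 2.** *Suppose we know a number $0<\zeta_0\le\zeta$ but no feasible policy. With probability at least $1-\delta$, we can make every episode after $\mathcal K(\zeta)$ exactly feasible, and every episode after $\mathcal K(\epsilon\zeta_0/(2H))$ $\epsilon$-optimal as well.*

The proof of Theorem 1 uses four lemmas about one call of Algorithm 1. They hold on an event $\mathcal G$ of probability at least $1-\delta\eta/(4H)$. The appendix defines $\mathcal G$ and gives the detailed proofs.

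The first lemma says that the planner is nearly optimal unless its policy visits poorly sampled pairs.

**Lemma 1.** *On $\mathcal G$, at every rehearsal and for every $\lambda$, the policy $\pi=\mathrm{Plan}(\lambda)$ satisfies*
$$V_0^\lambda(s_0)-G_\lambda^\pi\le3\rho+10H\,\mathbb E^\pi\min\Big\{1,\sum_{h<H}\alpha(s_h,a_h)\Big\}.$$

***Proof Sketch:*** We approximate $\lambda$ at $J$ scales. The logarithm of the number of approximations grows at the same rate as the total variance of the value increments shrinks. $\Box$

**Lemma 2.** *On $\mathcal G$, no rehearsal finds a needed buffer exhausted.*

***Proof Sketch:*** Within a block, the demand at an open marker at most doubles. The earlier real episodes have hit that marker at least four times as often as the earlier rehearsals. $\Box$

**Lemma 3.** *On $\mathcal G$, every policy played in step 6 has $G_i^\pi\ge\min\{b_i,G_i^{\pi_b}\}-\eta$ for all $i$. A returned policy has $G_i^\pi\ge b_i-\eta$ for all $i$.*

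***Proof Sketch:*** The deficit rule bounds the observed shortfall of a block. Martingale concentration transfers this bound to the expected gains. $\Box$

**Lemma 4.** *On $\mathcal G$, if $b$ is attainable, Algorithm 1 returns a policy.*

***Proof Sketch:*** By Lemma 1, a deficit requires many aborted episodes or many visits to poorly sampled pairs. Both totals are bounded, and so is the number of doublings. $\Box$

***Proof Sketch of Theorem 1:*** The round with tolerance $\eta$ in step 2 is $3\eta$-safe, and it is reached only if $\zeta\le2\eta$. Step 2 ends with an $\epsilon/2$-safe baseline. The bisection in step 4 is then $\epsilon$-safe throughout. $\Box$

## 4 Sample Complexity Lower Bounds

The following bounds hold for all algorithms, including those that play history-dependent policies.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for $N=1$, $|A|\ge2$, $|S|\ge1/c_0$ and $H\ge4\log_2|S|$.*

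*(a) Let $v,\zeta\ge0$ with $0<v+\zeta\le c_0H$. For every algorithm that is not given a feasible policy, there is a CMDP with margin $\zeta$ on which, with probability at least $1/2$, at least*
$$c_0\frac{|S||A|H^2}{(v+\zeta)^2}$$
*episodes are not $v$-safe.*

*(b) Let $0\le v,\zeta_b\le\epsilon\le c_0H$ with $v+\zeta_b>0$. Consider an algorithm that is given a policy with $\operatorname{viol}(\pi_b)\le-\zeta_b$ and plays $K$ episodes. Suppose that on every such instance, with probability at least $0.9$, all its episodes are $v$-safe and it outputs an $\epsilon$-good policy. Then*
$$K\ge c_0\frac{|S||A|H^2}{\epsilon\,(v+\zeta_b)}.$$

Part (a) matches the leading term of Theorem 1(b). With $\zeta=0$ and $v=\epsilon$, it also matches Theorem 1(a). Part (b) matches the leading term of Corollary 1.

***Proof Sketch:*** We use a tree of slowly absorbing arms, as in unconstrained lower bounds [18, 19], in which one unknown arm lowers the cost. In (a), a policy is safe only if it uses that arm. In (b), each pull has an immediate cost, so safety limits the rate at which arms can be tested. $\Box$

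## 5 Conclusion

The number of unsafe episodes in a CMDP is governed by $\epsilon+\zeta$, the number of suboptimal episodes is governed by $\epsilon$, and one algorithm attains both rates. The bound $\mathcal K(x)$ is tight up to logarithms when $x\le H/|S|$. We have not shown that its second term is necessary for larger $x$.

## 6 Broader Impact

An operator who has a compliant controller can search for a better one while exceeding each budget by at most $\epsilon$, even if that controller already uses the whole budget. The guarantee concerns expected costs, including the random choice within a mixture. A single trajectory can still be costly, so hard physical limits need separate protection.

## References

[1] A. HasanzadeZonuzy, A. Bura, D. Kalathil, S. Shakkottai. Learning with safety constraints: Sample complexity of reinforcement learning for constrained MDPs. arXiv:2008.00311, 2020.

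[2] E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

[3] K. Kalagarla, R. Jain, P. Nuzzo. A sample-efficient algorithm for episodic finite-horizon MDP with constraints. arXiv:2009.11348, 2020.

[4] Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

[5] S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.

[6] M. Buckley, K. Papathanasiou et al. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.

[7] C. Liu, Y. Li, L. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.

[8] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

[9] A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, J.-F. Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.

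[10] K. Yu, D. Lee, W. Overman, D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. Preprint, 2024.

[11] R. Huang, J. Yang, Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.

[12] F. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. Preprint, 2024.

[13] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[14] Z. Zhang, S. Du, X. Ji. Near optimal reward-free reinforcement learning. ICML, 2021.

[15] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[16] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.

[17] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? COLT, 2021.

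[18] C. Dann, E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. NeurIPS, 2015.

[19] O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

[20] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.

[21] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[22] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

## 7 Technical Appendix

### 7.1 The Event $\mathcal G$

We use four standard facts. Let $\widehat p$ be the empirical distribution of $m$ independent draws from a distribution $p$ on $S$, and write $\operatorname{sp}(\phi)=\max\phi-\min\phi$.

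**F1** [20, Theorem I.3]. $\mathbb E\exp\big(\tfrac m2\mathrm{KL}(\widehat p\|p)\big)\le2^{|S|-1}$.

**F2** [21, Theorem 1]. For fixed $\phi$ and $x>0$, with probability at least $1-3e^{-x}$,
$$|(\widehat p-p)\phi|\le\sqrt{2x\operatorname{Var}_{\widehat p}(\phi)/m}+3x\operatorname{sp}(\phi)/m.$$

**F3.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the inequalities
$$\textstyle\sum X_t\le2\sum\mu_t+x,\qquad \sum X_t\ge\frac12\sum\mu_t-x$$
holds for all initial segments with probability at least $1-e^{-x}$. This is Ville's inequality for the supermartingales $\exp\sum(X_t-2\mu_t)$ and $\exp\sum(\mu_t/2-X_t)$.

**F4** [22, Theorem 2.2]. If $f_t\in[-1,1]^{N+1}$ and $\lambda_{t,i}\propto\exp(-\gamma\sum_{t'<t}f_{t',i})$, then over at most $T$ rounds
$$\textstyle\sum_t\langle\lambda_t,f_t\rangle\le\min_i\sum_tf_{t,i}+\log(N+1)/\gamma+\gamma T/2.$$

**Probability space.** Fix a call of Algorithm 1 and condition on everything before it. Draw independent variables $\xi_{s,a}(m)\sim P(\cdot|s,a)$ for all pairs and all $m\ge1$. The $m$-th real visit to $(s,a)$ produces $\xi_{s,a}(m)$. Real policies depend only on entries already produced. Hence each real episode, given the real past, has the law of its policy under $P$.

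The *ideal rehearsal* runs Algorithm 1 without real episodes, reading the sequences $\xi_{s,a}$ directly. It reads each entry at most once, and it chooses the next pair using only entries already read. It is therefore also an ordinary interaction with $P$, in its own filtration. The actual rehearsal coincides with the ideal one until it first finds a buffer exhausted.

The real process and the ideal rehearsal are dependent. We apply concentration to each separately and intersect the resulting events.

Index the ideal episodes by $t\le BT$, with weights $\lambda_t$ and policies $\pi^t$. For the analysis, complete each aborted episode using extra independent transitions. This gives full trajectories $\tau_t$, each with the law of $\pi^t$ given the ideal past. Using the function $\alpha$ from the start of episode $t$, put
$$Z_t=\min\Big\{1,\sum_{h<H}\alpha(s_h,a_h)\Big\}\ \text{ along }\tau_t,\qquad u_t=\mathbb E[Z_t\mid\text{ideal past}].$$

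**Covers.** For $1\le j<J$, let $\mathcal L_j$ be the set of probability vectors whose entries are multiples of $1/m_j$, where $m_j=\lceil4^j\log(4|S||A|)\rceil$. Let $\mathcal L_0$ contain only the zero vector, whose reward and value functions vanish.

Sample $m_j$ indices from $\lambda$ and apply Hoeffding's inequality at each pair. Since $2|S||A|e^{-2m_j4^{-j}}<1$, every $\lambda$ has some $\mu\in\mathcal L_j$ with $\|g_\mu-g_\lambda\|_\infty\le2^{-j}$. Also $|\mathcal L_j|\le(N+1)^{m_j}$. For large $c_1$, the nonrandom class
$$\Phi_j=\{V_h^\mu-V_h^{\mu'}:\mu\in\mathcal L_j,\ \mu'\in\mathcal L_{j-1},\ 1\le h\le H\}$$
therefore has $\log|\Phi_j|\le4^jL/4$.

**Definition of $\mathcal G$.** Put $L_j=4^jL$ for $j<J$ and $L_J=2(|S|+L)$. In (G1) and (G2), the pair $(s,a)$ and the count $1\le m\le HBT$ are arbitrary, $p=P(\cdot|s,a)$, and $\widehat p$ is formed from the first $m$ entries of $\xi_{s,a}$.

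**(G1)** $\mathrm{KL}(\widehat p\|p)\le L_J/m$.

**(G2)** For all $1\le j<J$ and $\phi\in\Phi_j$,
$$|(\widehat p-p)\phi|\le2\sqrt{L_j\operatorname{Var}_{\widehat p}(\phi)/m}+3L_j\operatorname{sp}(\phi)/m.\tag{2}$$

**(G3)** Over every interval of at most $T$ ideal episodes, the sums of $G_i(\tau_t)-G_i^{\pi^t}$, for each $i$, and the sum of $G_{\lambda_t}(\tau_t)-G_{\lambda_t}^{\pi^t}$ are at most $H\sqrt{TL}=\rho T$ in absolute value.

**(G4)** Both inequalities of F3 hold with $x=L/2$ for $Z_t$. For each marker, they also hold for the indicators that $\tau_t$ hits it, and for the indicators that the real episodes hit it.

Let $Q=(N+2)|S||A|HBT$. By F1, F2, the Hoeffding–Azuma inequality, F3 and a union bound, $\mathbb P(\mathcal G^c)=O(Q^2e^{-L/2})$. Moreover,
$$\log Q=O(\iota(\eta)+\log L+\log c_2).$$
The constant $c_2$ is fixed in the proof of Lemma 4, independently of $c_1$. Taking $c_1$ large then gives $\mathbb P(\mathcal G^c)\le e^{-L/4}\le\delta\eta/(4H)$.

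Finally, (G1) implies (2) with $j=J$ for *every* function $\phi$. To see this, center $\phi$ under $\widehat p$ and write
$$\widehat p-p=2\sqrt{\widehat p}\,\big(\sqrt{\widehat p}-\sqrt p\big)-\big(\sqrt{\widehat p}-\sqrt p\big)^2.$$
Then apply Cauchy–Schwarz and $\sum(\sqrt{\widehat p}-\sqrt p)^2\le\mathrm{KL}(\widehat p\|p)$.

### 7.2 Detailed Proofs for Theorem 1

***Proof of Lemma 1:*** Fix the data, the counts and $\lambda$. For now, let $\pi$ be any deterministic Markov policy.

*Step 1: an auxiliary law.* After the action at step $h$, let an alarm ring with probability $\alpha_h=\alpha(s_h,a_h)$. Let $I_h$ indicate that no alarm has rung at steps $0,\dots,h$, with $I_{-1}=1$. Under $\tilde{\mathbb P}$, the next state is drawn from $\widehat P$ if $I_h=1$, and from $P$ otherwise. Under $\mathbb P$, it is always drawn from $P$. Let $\tilde u$ and $u$ be the respective probabilities of an alarm during the episode.

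If $I_h=1$, then $\alpha_h<1$, so $1/n(s_h,a_h)=\alpha_h/\Lambda$. Counting terms with $I_h=0$ as zero,
$$\tilde{\mathbb E}\sum_h\frac{I_h}{n(s_h,a_h)}\le\frac1\Lambda\tilde{\mathbb E}\sum_hI_{h-1}\alpha_h=\frac{\tilde u}{\Lambda}.\tag{3}$$
The chain rule and (G1) give
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le L_J\tilde u/\Lambda\le\tilde u/100.\tag{4}$$
Since $(\sqrt{\tilde u}-\sqrt u)^2\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)$, it follows that
$$\tilde u\le2u\le2\,\mathbb E^\pi\min\Big\{1,\sum_h\alpha_h\Big\}.\tag{5}$$

*Step 2: decomposition across scales.* For $0\le j<J$, choose $\mu_j\in\mathcal L_j$ with $\|g_{\mu_j}-g_\lambda\|_\infty\le2^{-j}$, and set $\mu_J=\lambda$. Write $g^j=g_{\mu_j}$, $U_h^j=V_h^{\mu_j}$ and $\rho_j=H2^{-j}$. Then $\|U_h^j-V_h^\lambda\|_\infty\le\rho_j$. Define the Bellman gaps and model errors
$$\gamma_h^j=U_h^j(s_h)-(g^j+PU_{h+1}^j)(s_h,a_h)\ge0,\qquad e_h^j=I_h\,(\widehat P-P)U_{h+1}^j(s_h,a_h).$$
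Put
$$\Gamma_j=\tilde{\mathbb E}\sum_h\gamma_h^j,\qquad E_j=\tilde{\mathbb E}\sum_h|e_h^j-e_h^{j-1}|,\qquad E=\sum_{j=1}^JE_j,$$
$$\Delta=V_0^\lambda(s_0)-\tilde{\mathbb E}\sum_hg_\lambda(s_h,a_h),\qquad W=\Delta_++E.$$
Let $\mathcal F_h$ contain the history up to and including $a_h$ and $I_h$. Then
$$\tilde{\mathbb E}[U_{h+1}^j(s_{h+1})\mid\mathcal F_h]=U_h^j(s_h)-g^j(s_h,a_h)-\gamma_h^j+e_h^j.\tag{6}$$
Since $e_h^0=0$, we have $|\tilde{\mathbb E}\sum_he_h^j|\le E$. Summing (6) over $h$ therefore gives
$$\Gamma_j\le W+2\rho_j,\qquad|\Gamma_J-\Delta|\le E.\tag{7}$$

*Step 3: total variance at one scale.* Fix $j\ge1$. Let $D_h=(U_h^j-U_h^{j-1})(s_h)$ and $d_h=\tilde{\mathbb E}[D_{h+1}|\mathcal F_h]-D_h$. We have $|D_h|\le3\rho_j$ and $D_H=0$. By (6) and (7),
$$\tilde{\mathbb E}\sum_h|d_h|\le3\rho_j+\Gamma_j+\Gamma_{j-1}+E_j\le9\rho_j+3W.$$
Also,
$$\operatorname{Var}(D_{h+1}|\mathcal F_h)\le\tilde{\mathbb E}[D_{h+1}^2|\mathcal F_h]-D_h^2+2|D_h||d_h|.$$
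Summing over $h$,
$$\tilde{\mathbb E}\sum_h\operatorname{Var}(D_{h+1}|\mathcal F_h)\le54\rho_j^2+18\rho_jW.$$

When $I_h=1$, this conditional variance is the empirical variance of $\phi=U_{h+1}^j-U_{h+1}^{j-1}$, and $\operatorname{sp}(\phi)\le6\rho_j$. Apply (2), Cauchy–Schwarz and (3). With $x_j=\rho_jL_j\tilde u/\Lambda$, we obtain
$$E_j\le15\sqrt{x_j\rho_j}+9\sqrt{x_jW}+18x_j.$$
The choice of $\Lambda$ gives $x_j\le2^{j-J}H\tilde u/(10^4J^2)$. For $j=J$ this uses $2^{J-1}\ge J^2$, which holds because $J\ge7$. Summing over $j$,
$$E\le0.15\sqrt{\rho H\tilde u}+0.09\sqrt{H\tilde uW}+0.002H\tilde u\le\tfrac18(\rho+H\tilde u+W).$$
Hence
$$E\le\tfrac17(\rho+H\tilde u+\Delta_+).\tag{8}$$

*Step 4: optimism.* Recursion (1) maximizes $\bar G^\pi=\tilde{\mathbb E}\sum_hI_hg_\lambda(s_h,a_h)+2H\tilde u$. For every $\pi$,
$$V_0^\lambda(s_0)-\Delta+H\tilde u\le\bar G^\pi\le V_0^\lambda(s_0)-\Delta+2H\tilde u.$$
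A policy that is greedy for $V^\lambda$ under $P$ has $\Gamma_J=0$. For that policy, (7) and (8) give $\Delta\le(\rho+H\tilde u)/6$, so $\bar G^\pi\ge V_0^\lambda(s_0)-\rho$.

From now on let $\pi=\mathrm{Plan}(\lambda)$. Its value $\bar G^\pi$ is at least as large, so $\Delta\le\rho+2H\tilde u$. By (7) and (8),
$$\Gamma_J\le\tfrac97\rho+\tfrac{17}7H\tilde u.$$

*Step 5: return to the true kernel.* Let $X=\sum_h\gamma_h^J$, so that $\mathbb EX=V_0^\lambda(s_0)-G_\lambda^\pi$. Under $\mathbb P$, the conditional expectation of $\sum_{h'\ge h}\gamma_{h'}^J$ given the history up to $s_h$ is at most $H$. Since $X^2\le2\sum_h\gamma_h^J\sum_{h'\ge h}\gamma_{h'}^J$, we get $\mathbb EX^2\le2H\,\mathbb EX$.

The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ now gives $\log\mathbb Ee^{-X/(2H)}\le-\mathbb EX/(4H)$. Apply the variational inequality $\tilde{\mathbb E}f\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log\mathbb Ee^f$ to $f=-X/(2H)$. With (4), this yields
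$$\mathbb EX\le2\Gamma_J+4H\,\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le3\rho+5H\tilde u.$$
Inequality (5) completes the proof. $\Box$

***Proof of Lemma 2:*** Suppose a first unavailable read occurs, at the pair $(s,a)$. All earlier blocks agree with the ideal rehearsal, and their real episodes have been played.

For a marker $z$, let $\omega(z)$ be the sum, over the rehearsals $t$ of earlier blocks, of the probability that a full episode of $\pi^t$ hits $z$. By (G4), $\bar q(z)\le2\omega(z)+L/2$. Thus $\omega(z)\ge\bar q(z)/4$ if $z$ is open.

The conditional probabilities that the earlier real episodes hit $z$ sum to at least $40\,\omega(z)$. By (G4), the number $q^{\rm real}(z)$ of real hits of an open marker satisfies
$$q^{\rm real}(z)\ge20\,\omega(z)-L/2\ge4\bar q(z).$$
An episode with $\nu$ visits to $(s,a)$ hits markers $(s,a,m)$ whose indices $m$ sum to at most $2\nu$. The buffer of $(s,a)$ has therefore received at least
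$$\frac12\sum_mm\,q^{\rm real}(s,a,m)\ge2\sum_{m:\,(s,a,m)\text{ open}}m\,\bar q(s,a,m)\tag{9}$$
entries.

Now count the reads, including the unavailable one. Charge a rehearsal's $i$-th read of $(s,a)$ to the marker with $m\le i<2m$. That rehearsal hit the marker without being aborted, so the marker was open then and is still open.

Each rehearsal charges at most $m$ reads to this marker. By the doubling rule, at most $2\bar q(s,a,m)$ rehearsals have hit it, including the current one. The number of reads is thus at most the right side of (9), which is a contradiction. $\Box$

On $\mathcal G$, the actual and ideal rehearsals therefore agree throughout the call.

***Proof of Lemma 3:*** Consider a block of $t_0\le T$ rehearsals. Before its last rehearsal, every $Y_i$ exceeds $-7\rho T$. At its end, $Y_i\ge-7\rho T-H\ge-8\rho T$. Since $\tilde G_i\le G_i(\tau_t)$ in each rehearsal, (G3) gives
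$$\sum_{t\in\text{block}}G_i^{\pi^t}\ge t_0b_i-9\rho T.$$
The padded mixture has gain at least $(t_0/T)b_i+(1-t_0/T)G_i^{\pi_b}-9\rho$. Since $9\rho\le\eta$, the first claim follows. The second is the case $t_0=T$. $\Box$

***Proof of Lemma 4:*** An attainable target has all $b_i\le H$. By Lemma 2, the answer NO then requires $B$ blocks that each end by doubling or deficit. Suppose this happens, and put $\ell'=\log_2(1+HBT)$.

*Doubling blocks.* There are at most $|S||A|\ell$ markers, and each ends at most $\ell'$ blocks. This gives at most $|S||A|\ell\ell'$ doubling blocks.

*Aborted rehearsals.* A rehearsal aborted at $z$ starts with $q(z)<\max\{L,2\bar q(z)\}<2L$, and it increases $q(z)$. Hence at most $2L|S||A|\ell$ rehearsals are aborted.

*Visits to poorly sampled pairs.* We have $\alpha\le2\Lambda/(1+n)$. If a completed rehearsal raises the count of a pair from $n$ to $n+\nu$, then
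$$\min\{1,\nu\alpha\}\le2\Lambda\min\Big\{1,\frac{\nu}{1+n}\Big\}\le3\Lambda\log\frac{1+n+\nu}{1+n}.$$
Summing over pairs and rehearsals, and using $Z_t\le1$ for aborted ones, gives $\sum_tZ_t\le3\Lambda|S||A|\ell'+2L|S||A|\ell$. By (G4),
$$\sum_tu_t\le6\Lambda|S||A|\ell'+5L|S||A|\ell.\tag{10}$$

*Deficit blocks.* Consider a deficit block with $n_{\rm ab}$ aborted rehearsals, and let $\tilde G^t$ be the recorded gain vector of rehearsal $t$. Apply F4 with $f_t=(\tilde G^t-b)/H$ and $\gamma=2^{-J}$:
$$\sum_{t\in\text{block}}\langle\lambda_t,\tilde G^t-b\rangle\le\min_iY_i+2\rho T\le-5\rho T.$$
Attainability gives $V_0^{\lambda_t}(s_0)\ge\langle\lambda_t,b\rangle$. By (G3) and Lemma 1, the same sum is at least
$$-Hn_{\rm ab}-\rho T-3\rho T-10H\sum_{t\in\text{block}}u_t.$$
Every deficit block therefore satisfies
$$n_{\rm ab}+10\sum_{t\in\text{block}}u_t\ge\rho T/H=2^JL.$$

Sum this inequality over the deficit blocks, use (10) and the bound on aborted rehearsals, and add the doubling blocks. Since $J\le\ell$,
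$$B\le c'|S||A|\big(\ell^2+|S|/(2^JL)\big)\,\ell'$$
for an absolute constant $c'$. But $\ell'=O(\ell+\log c_2)$. For a large enough absolute integer $c_2$, this contradicts the definition of $B$. $\Box$

***Proof of Theorem 1:*** Step 2 makes at most two calls for each dyadic $\eta\le H/2$, so their failure probabilities sum to at most $\delta/2$. Step 4 makes $\lceil\log_2(2H/\epsilon)\rceil$ calls, with total failure probability at most $\delta/4$. Assume that $\mathcal G$ holds in every call.

A call plays at most
$$40BT=O\big(|S||A|\,\ell^3\,(H^2L/\eta^2+|S|H/\eta)\big)\tag{11}$$
episodes. Every target has $b_i\ge H-\bar C_i$ for $i\ge1$. By Lemma 3, each of these episodes satisfies
$$\operatorname{viol}(\pi_k)\le\max\{0,\operatorname{viol}(\pi_b)\}+\eta.\tag{12}$$

We claim that $\operatorname{viol}(\pi_b)\le2\eta$ and $\zeta\le2\eta$ at the start of each round of step 2. Both hold for $\eta=H/2$. If the first call of a round returns a policy, that policy is feasible by Lemma 3 and step 2 ends. Otherwise $\zeta<\eta$ by Lemma 4. The second target is attainable by Assumption 2, so the second call returns an $\eta$-safe policy. This proves the claim. It also shows that the baseline entering step 3 is $\epsilon/2$-safe.

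By Lemmas 3 and 4, step 4 maintains
$$V^*\le y_+,\qquad V^{\pi_{\rm out}}\ge y_--\epsilon/2,\qquad\operatorname{viol}(\pi_{\rm out})\le\epsilon/2.$$
The final policy is therefore $\epsilon$-good. Every call has $\eta>\epsilon/4$, so summing (11) over all calls gives at most $\mathcal K(\epsilon)$ episodes. This proves (a).

By (12), every episode of step 4 is $\epsilon$-safe, and so is every episode of step 5. This proves (c).

For $v\ge\epsilon$, an episode that is not $v$-safe must therefore lie in step 2. Its round has $3\eta>v$ by (12), and $2\eta\ge\zeta$ by the claim. Hence $\eta>(v+\zeta)/5$. The rounds with such $\eta$ come first, and the geometric sum of (11) over them is at most $\mathcal K(v+\zeta)$. This proves (b). $\Box$

***Proof of Corollary 1:*** Let $R=\lceil(\epsilon+\zeta_b)/(v+\zeta_b)\rceil$. In step 6 of Algorithm 1, use weights $1/(RT)$ and play $40RT$ episodes. The bound $40\,\omega(z)$ in the proof of Lemma 2 is unchanged, and F3 does not depend on the number of episodes. The output is thus still $\epsilon$-good.

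Each new mixture puts weight $1/R$ on the original $\epsilon$-safe mixture and the rest on $\pi_b$. Its violation is at most $(\epsilon+\zeta_b)/R-\zeta_b\le v$. $\Box$

***Proof of Corollary 2:*** Apply Theorem 1 with accuracy $\epsilon'=\epsilon\zeta_0/(2H)$ and thresholds $\bar C_i-\epsilon'$. The new margin is $\zeta-\epsilon'\ge0$. Mixing an optimal policy with weight $\epsilon'/\zeta$ on a policy of slack $\zeta$ shows that the optimal value falls by at most $H\epsilon'/\zeta\le\epsilon/2$.

An $\epsilon'$-safe policy for the new problem is feasible for the original one. Part (b) with $v=\epsilon'$ gives the first claim. Part (a) and $\epsilon'\le\epsilon/2$ give the second. $\Box$

### 7.3 Detailed Proof for Theorem 2

**Construction.** Let $d$ be the largest integer with $2^{d+1}+1\le|S|$, so that $d\le H/4$. Take a complete binary tree of depth $d$ rooted at $s_0$, together with two absorbing states $+$ and $-$. Any remaining states are unreachable.

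At an internal node, the first action moves left and the others move right. At a leaf, the first action stays in place, and each other action is an *arm*. There are $D\ge|S||A|/16$ arms, and $D\ge16000$ when $c_0$ is small.

In the instance $M_0$, every arm stays at its leaf with probability $1-1/H$ and moves to each of $\pm$ with probability $1/(2H)$. The instance $M_e$ differs only at arm $e$, which moves to $\pm$ with probability $(1\mp\theta)/(2H)$.

The reward is $1$ at $\pm$ and $0$ elsewhere. The cost is $1$ at $+$, $0$ at $-$, $\frac12+\beta$ on arms, and $\frac12$ elsewhere. The choices below have $\theta,\beta\le\frac12$ when $c_0$ is small.

Let $p_e(\pi)$ be the probability of absorption through arm $e$, and let $p(\pi)=\sum_ep_e(\pi)\le1$. Let $w_e(\pi)\le Hp_e(\pi)$ be the expected reward collected after absorption through $e$. These quantities are the same in all instances. Arm $e$ is pulled $Hp_e(\pi)$ times in expectation. In $M_e$,
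$$V^\pi=\sum_{e'}w_{e'}(\pi),\qquad C^\pi=\frac H2+\beta Hp(\pi)-\frac\theta2w_e(\pi).\tag{13}$$
In $M_0$, the last term is absent.

The largest value $w^*$ of $V^\pi$ is attained by pulling any one arm repeatedly. Its first $\lceil H/4\rceil$ pulls cause absorption with probability at least $1-e^{-1/4}>1/5$, and they leave at least $H/4$ steps. Hence $w^*\ge H/20$.

One pull of $e$ contributes $\frac1{2H}\log\frac1{1-\theta^2}\le\theta^2/H$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$. Suppose an algorithm plays at most $K$ policies, each with $p(\pi)\le\bar p$. By the chain rule, Pinsker's inequality and Jensen's inequality, any events $F_e$ determined by its run satisfy
$$\frac1D\sum_e|\mathbb P_e(F_e)-\mathbb P_0(F_e)|\le\sqrt{\frac{\bar pK\theta^2}{2D}}.\tag{14}$$

**Part (a).** Take $\beta=0$, $\theta=4(v+\zeta)/w^*$ and $\bar C=H/2-\zeta-2v$. By (13), each $M_e$ has margin exactly $\zeta$. A $v$-safe policy in $M_e$ has $w_e\ge w^*/2$, and hence $p_e\ge1/40$.

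Let $K=\lfloor D/(8\theta^2)\rfloor$. Let $F_e$ be the event that at least half of the first $K$ policies have $p_e\ge1/40$. At most $80$ of these events can hold together. We use $M_0$ only as a reference law, so it need not be feasible. Inequality (14) with $\bar p=1$ gives
$$\frac1D\sum_e\mathbb P_e(F_e)\le\frac{80}D+\frac14\le\frac12.$$
In some $M_e$, with probability at least $1/2$, more than $K/2$ episodes are therefore not $v$-safe. Since $\theta\le80(v+\zeta)/H$, this proves (a).

**Part (b).** Take $\beta=80(\epsilon+\zeta_b)/H$, $\theta=40\beta$ and $\bar C=H/2+\zeta_b$. The baseline never pulls an arm, so it has slack $\zeta_b$ in every instance.

In $M_e$, pulling $e$ repeatedly is feasible by (13), so $V^*=w^*$. An $\epsilon$-good policy then has $p(\pi)\ge(w^*-\epsilon)/H\ge1/40$. It also satisfies
$$\beta H\big(p(\pi)-20p_e(\pi)\big)\le\epsilon+\zeta_b=\beta H/80,$$
and hence $p_e(\pi)\ge1/1600$.

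In $M_0$, a policy is $v$-safe exactly when $p(\pi)\le\bar p:=(v+\zeta_b)/(\beta H)$. Let $F_e$ be the event that the algorithm never plays a policy with $p(\pi)>\bar p$ and outputs one with $p_e<1/1600$. This event is determined by the run stopped just before the first policy with $p(\pi)>\bar p$ is executed, so (14) applies.

The algorithm's guarantee gives
$$\mathbb P_e(F_e)\le0.1\ \text{ for every }e,\qquad\frac1D\sum_e\mathbb P_0(F_e)\ge0.9-\frac{1600}D\ge0.8.$$
By (14), $K\ge0.98\,D/(\bar p\theta^2)$. Finally,
$$\bar p\theta^2=\frac{128000\,(v+\zeta_b)(\epsilon+\zeta_b)}{H^2},$$
and $\zeta_b\le\epsilon$. This proves (b). $\Box$
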